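# Exact Cut Elimination for the Termination Analysis of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider-Kamp et al. reduce termination of logic programs with cut to termination of definite logic programs. Their reduction is sound but incomplete. We give a sound and complete reduction for programs with arbitrary cuts, over a finite signature and without built-in predicates. Its output has linear size, and it simulates T steps on a query of size n by at most Õ(T(n+T)) resolution steps. We use it to make the programs obtained from proper termination graphs complete, while retaining all their acceptability proofs. We also show that complete reductions need a ground query argument in general. Under a hypothesis on space-bounded computation, the exponent 2 is optimal for reductions that are exact query by query.

## 1 Introduction

Most termination techniques for logic programming apply to definite programs. To handle the cut, Schneider-Kamp et al. (2010) evaluate a program P symbolically, obtain a finite *termination graph* G, and extract a definite program P_G from it. Their main theorem (Thm. 3) states that, for proper graphs, termination of P_G implies termination of P. The converse fails.

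Later work extracts dependency triples (Ströder et al. 2010) or rewrite systems (Giesl et al. 2012) from such graphs, again obtaining sufficient conditions. The earlier transformation of Marchiori (1996) is exact under additional conditions, but it requires safely typed programs and does not allow arbitrary cuts.

**Example 1.** Consider the queries p(t), where t is ground and the signature contains 0 and s.

```
(1) p(X) ← q(X), !.       (3) q(s(X)) ← !, q(X), r.      (5) r.
(2) p(X) ← p(X).          (4) q(X).
```

The call q(t) terminates and succeeds, so Clause (2) is always cut away. We shall see that *no* proper termination graph yields a terminating P_G. After our transformation and a routine simplification, a linear level mapping proves termination.

Call a transformation *exact* if it preserves both termination and non-termination. For programs over a finite signature and without built-ins, we prove the following.

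- Every program has an exact, clause-by-clause translation into a definite program of linear size, with quadratic overhead up to logarithms (Thm. 1). Non-ground queries and variables used as goals are allowed. For simply moded programs and queries, a variant works directly on the original terms.
- For every proper graph G, the implication of Schneider-Kamp et al. becomes an equivalence after a small extension of P_G (Thm. 3). Each predicate receives two arguments, and each clause receives one call to a predicate defined by facts. Every acceptability proof for P_G carries over.
- Computable exact transformations cannot retain query classes whose arguments are all unrestricted (Thm. 4). Under Hypothesis (H) of Sect. 5, transformations that are exact query by query cannot lower the exponent 2 (Thm. 5).

That *some* exact translation exists is folklore, since one can write an interpreter as a definite program. Schneider-Kamp et al. set generic encodings aside because the output must remain analyzable. Thm. 3 shows that exactness can be had without giving up the acceptability proofs that their output admits.

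Several of our tools are known. The first-answer procedure of Sect. 2 is essentially the liberal semantics of Andrews (2003). Continuations for Prolog's control appear in Ueda (1987), de Bruin and de Vink (1989), and Lindgren (1994). We represent them as terms following Reynolds (1972), and we rename variables by indices as in Boyer and Moore (1972). Extra arguments that bound derivations are discussed by Pedreschi et al. (2002). Our lower bound builds on the evaluation of circuits by unification (Dwork et al. 1984). The cost of unification under backtracking was studied by Mannila and Ukkonen (1986).

Sect. 2 fixes the semantics, and Sect. 3 presents the translation. Sect. 4 combines it with termination graphs, and Sect. 5 shows its limits. All proofs are in the appendix.

## 2 Runs and First Answers

We use standard notions of logic programming (Apt 1997). The signature Σ is finite and contains a constant, and unification includes the occurs check. In source programs, predicate and function symbols are not distinguished. A clause has a non-variable head, and its body is a sequence of terms and cuts. A program is *definite* if no body element is a cut or a variable. LD-derivations are SLD-derivations with leftmost selection.

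The size ‖P‖ is the number of symbol occurrences in P plus the sum of 1 + arity(f) over f ∈ Σ. For an m-ary p and I ⊆ {1,…,m}, let

𝒬(p,I) = { p(t₁,…,t_m) | t_i is ground for all i ∈ I }.

Constants in bounds on numbers of steps may depend on P, and Õ hides polylogarithmic factors.

We use the semantics of Schneider-Kamp et al. (2010). A state is a sequence of goals, labeled goals, and marks ?_m. The empty goal is □.

**Definition 1 (Run).** The *run* of a query q starts in the state q and applies the following rules as long as possible.

| Rule | Step | Condition |
|---|---|---|
| Suc | □ ∣ S → S | |
| Fail | ?_m ∣ S → S | |
| Cut | (!_m,Q) ∣ S ∣ ?_m ∣ S′ → Q ∣ ?_m ∣ S′ | |
| Case | (t,Q) ∣ S → (t,Q)_m^{c₁} ∣ … ∣ (t,Q)_m^{c_l} ∣ ?_m ∣ S | t is no cut or variable, c₁,…,c_l are the clauses for its root in order, and m is fresh |
| Eval | (t,Q)_m^c ∣ S → (B[!/!_m],Q)σ ∣ S | c is H ← B, renamed apart, and σ = mgu(t,H) |
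| Backtrack | (t,Q)_m^c ∣ S → S | t does not unify with the renamed head of c |

Let T(q) be the length of the run. The query *terminates* if T(q) is finite.

A run stops when the state is empty or its first goal starts with a variable. For definite programs, a query terminates iff all its LD-derivations are finite.

Only the first answer of the goal before a cut matters. This permits a description without marks.

**Definition 2 (First Answer).** On a cut-free goal, the procedure *first* returns a substitution, returns `no`, aborts, or diverges. The call first(□) returns the identity, and first(t,Q) aborts if t is a variable.

All other calls first(t,Q) are *regular*. They try the clauses for t in order, renamed apart, and skip those whose head does not unify with t. Let the current clause be H ← A₀,!,A₁,…,!,A_r with cut-free blocks A_i, and let θ = mgu(t,H).

1. For i = 0,…,r−1, call first(A_iθ). If it returns η, replace θ by θη.
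2. Call first((A_r,Q)θ). If it returns η, return θη.

If the earliest of these r+1 calls returns `no`, the next clause is tried. If a later one returns `no`, or no clause is left, the result is `no`.

**Lemma 1 (Runs and First Answers).** *Let* `fail` *be a new atom without clauses. A query q terminates iff* first(q,`fail`) *returns or aborts. In that case T(q) = Θ(N), where N is the number of regular calls.*

## 3 From Programs with Cut to Definite Programs

We present the target program by equations f(ℓ̄) = e. Their left-hand sides are linear, have constructor terms as arguments, and are pairwise non-unifiable. All variables of e occur in ℓ̄. Evaluation is leftmost innermost, and it aborts if no equation applies to a call. It *halts* if it returns or aborts.

To *flatten* an equation, name the results of its calls Z₁,…,Z_k in evaluation order. This gives a definite clause

f(ℓ̄,u) ← f₁(ū₁,Z₁), …, f_k(ū_k,Z_k),  (∗)

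where u and the ū_j are constructor terms. For ground inputs and a variable as last argument, the LD-tree is a single path with one step per applied equation.

The next definition translates the control of P and leaves the representation of data open. For each clause c = H ← B₁,…,B_k, it uses these parameters:

- tuples V₀,…,V_k of variables, holding the data available after each body position, with V_j = V_{j−1} if B_j is a cut;
- an input term s_j and an output pattern y_j for each B_j that is not a cut, and a result term t;
- a function match_c, which returns `no` or yes(v), where v is a value for V₀.

**Definition 3 (Translation of Control).** For a clause c as above, let Run_j(K) abbreviate

```
call_q(s_{j+1}, fr_{c,j+1}(V_j,K))    if B_{j+1} has root q,
meta(s_{j+1}, fr_{c,j+1}(V_j,K))      if B_{j+1} is a variable,
yes(V_j)                              if B_{j+1} is a cut,
ret(K,t)                              if j = k.
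```

If B_j is the last cut of c, let After_j be Run_j(K). If B_j is a cut and B_i is the next one, let After_j be cut_{c,i}(Run_j(top),K). Let Next_c be try_{c′}(X,K) if c′ is the next clause of the same predicate, and `no` if there is none. The equations are:

```
call_p(X,K)             = try_c(X,K)              c the first clause for p
call_p(X,K)             = no                      p ∈ Σ has no clause
try_c(X,K)              = sel_c(match_c(X),X,K)
sel_c(no,X,K)           = Next_c
alt_c(no,X,K)           = Next_c

sel_c(yes(V_0),X,K)     = alt_c(Run_0(K),X,K)     c has no cut
alt_c(yes(Y),X,K)       = yes(Y)                  c has no cut

sel_c(yes(V_0),X,K)     = alt_c(Run_0(top),X,K)   c has a cut
alt_c(yes(V_j),X,K)     = After_j                 B_j the first cut
cut_{c,j}(yes(V_j),K)   = After_j                 B_j a later cut
cut_{c,j}(no,K)         = no                      B_j a later cut

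ret(fr_{c,j}(V_{j-1},K), y_j) = Run_j(K)          B_j not a cut
ret(top,Y)              = no
```

Here `yes`, `no`, `top`, and the fr_{c,j} are new constructors. The *continuation* K records the work remaining up to the next cut. We now give two choices of the parameters.

A program is *simply moded* (cf. Apt and Etalle 1993; we include well-modedness) if no body element is a variable and the arguments of each predicate can be divided into inputs and outputs as follows. Write a clause head as p(s₀;t) and its body atoms as q(s_j;y_j). Each y_j consists of distinct variables that do not occur in s₀, in s_j, or in earlier body atoms. Every variable of s_j occurs in s₀ or in an earlier y_i, and every variable of t occurs in s₀ or in some y_i.

**Definition 4 (Native Instance).** For a simply moded program, take the tuples s_j, y_j, and t from the clause itself. Let V_j list the variables of s₀ and of the y_i with i ≤ j. The function match_c matches its ground argument against s₀. It uses case distinctions over Σ and a recursive equality test for repeated variables.

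Recall that a definite program is *acceptable* for a level mapping |·| from ground atoms to ℕ and a Herbrand model M if the following holds. For every ground instance A ← A₁,…,A_k of a clause, A₁,…,A_{j−1} ∈ M implies |A| > |A_j|. Then every atomic query whose ground instances have bounded level terminates (Apt and Pedreschi 1993). We call (|·|,M) an *acceptability proof* for a class of such queries.

**Example 2.** Take the native instance for Ex. 1, with all arguments as inputs. Unfold auxiliary functions and drop unused tuples. Write c for the continuation leading to the cut of Clause (1), and k for continuations that merely return. Flattening gives:

```
p'(X,K,R)      ← q'(X,c,S), alt(S,X,K,R).     ret(k(K),R) ← ret(K,R).
alt(yes,X,K,R) ← ret(K,R).                    ret(c,yes).
alt(no,X,K,R)  ← p'(X,k(K),R).                ret(top,no).
q'(s(X),K,R)   ← q'(X,k(K),R).
q'(f(Ȳ),K,R)   ← ret(K,R).      (f ∈ Σ, f ≠ s)
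```

Define linear norms by d(s(t)) = d(k(t)) = 1+d(t), w(k(t)) = w(t), and w(top) = w(no) = 1. Both are 0 on all other terms. Let M contain q′(x,κ,ρ) and ret(κ,ρ) iff w(ρ) ≤ w(κ), and let it contain all other atoms. With the levels

```
|ret(κ,ρ)|     = d(κ)
|q'(x,κ,ρ)|    = 2d(x) + d(κ) + 1
|p'(x,κ,ρ)|    = 2d(x) + d(κ) + 2
|alt(z,x,κ,ρ)| = 2d(x) + d(κ) + 1 + 3w(z)
```

this is an acceptability proof for the queries p′(t,top,R) with t ground. The fact that q cannot fail has become a linear relation between arguments.

For arbitrary programs, we make variables and bindings explicit. Let ⌜t⌝ result from t by replacing each variable by v(a), where v is new. For clause variables, the name a is a new constant. The variables of a query are numbered consecutively by bit lists. Thus ⌜t⌝ = t for ground t.

A *store* is a list of triples ⟨⌜A⌝,J,⌜H⌝⟩, where J is a binary numeral. Its i-th oldest triple denotes the equation A^(J) = H^(i). Here a superscript renames each variable by attaching that index.

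**Definition 5 (General Instance).** Let E₀,…,E_k be variables, distinct except that E_j = E_{j−1} if B_j is a cut. Put

V_j = ⟨J,E_j⟩, s_j = ⟨⌜B_j⌝,J,E_{j−1}⟩, y_j = E_j, t = E_k,

match_c(⟨A,J,E⟩) = test([⟨A,J,⌜H⌝⟩ | E]).

Three further functions are implemented in the appendix.

- test(E) returns yes(⟨i,E⟩) if the equations of E are unifiable, where i is the length of E. Otherwise it returns `no`.
- meta(X,K), for X = ⟨⌜A⌝,J,E⟩, finds the root f of A^(J) under the mgu of E and continues with call_f(X,K). It aborts if that term is a variable.
- main(U) checks that U encodes a query from 𝒬(p,I), allowing any bit lists as names. If so, it continues with call_p(⟨U,0,[]⟩,top). Otherwise it aborts.

The program P\* consists of the flattened equations and the clause start(U) ← main(U,Z).

**Theorem 1 (Exact Cut Elimination).** For every program P and class 𝒬 = 𝒬(p,I), the definite program P\* has size O(‖P‖) and is computable in polynomial time. Moreover:

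(a) A query q ∈ 𝒬 terminates iff start(⌜q⌝) terminates in P\*. The program P terminates on 𝒬 iff P\* terminates on all ground queries start(u).

(b) If q has size n and T = T(q) is finite, the LD-tree of start(⌜q⌝) is a path of length Ω(T) and Õ(T(n+T)).

(c) If P is simply moded, a query p(s;y) with ground inputs s and distinct variables y terminates iff call_p(s,top,Z) terminates in the flattened native instance.

## 4 From Termination Graphs to Exact Programs

Termination graphs, the program P_G, and its query class 𝒬_G are as in Defs. 6–12 of Schneider-Kamp et al. (2010). A graph is *proper* if all its leaves are empty states. We first show that a better search for graphs cannot remove their incompleteness.

**Theorem 2 (No Graph Suffices).** *Let G be any proper termination graph for Ex. 1 with root* (p(T₁); ({T₁},∅)). *Then P_G does not terminate on 𝒬_G.*

When a graph does succeed, P_G often has a simple termination proof, which we want to keep. So we run P\* as a *clock* alongside P_G and let derivations fail when the clock stops. To avoid new recursive predicates, we describe one tick by facts.

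**Definition 6 (Clock).** For each clause (∗) of P\* that comes from an equation, take new constructors st₁,…,st_k. Let W_j be the tuple of variables in ℓ̄,Z₁,…,Z_j. Put

D_j = ev(f_{j+1}(ū_{j+1}), st_{j+1}(W_j,S)) for j < k, and D_k = val(u,S).

The *clock* consists of all facts

```
step(ev(f(ℓ̄),S), D_0).
step(val(Z_j, st_j(W_{j-1},S)), D_j).        (1 ≤ j ≤ k)
```

A definite program R with a query class 𝒬_R = 𝒬(g,I′) is a *sound abstraction* of (P,𝒬) if termination of R on 𝒬_R implies termination of P on 𝒬. The main theorem of Schneider-Kamp et al. says that (P_G,𝒬_G) is a sound abstraction whenever G is a proper graph for P and 𝒬.

**Definition 7 (Completed Program).** The program R[P] results from R by replacing each clause h(s̄) ← b₁(t̄₁),…,b_k(t̄_k), where k ≥ 0, by

h(s̄,C,C_k) ← step(C,C₀), b₁(t̄₁,C₀,C₁), …, b_k(t̄_k,C_{k−1},C_k).

The variables C,C₀,…,C_k and the predicates step and init are new. We add the clock and the clause

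init(X̄,U) ← g(X̄, ev(main(U),nil), C).

The class 𝒬_R[P] consists of all queries init(t̄,u) in which u and the t_i with i ∈ I′ are ground.

We can now state the main theorem.

**Theorem 3 (Soundness and Completeness).** Let (R,𝒬_R) be a sound abstraction of (P,𝒬), for instance (P_G,𝒬_G) for a proper termination graph G. Then R[P] is a definite program of size O(‖R‖+‖P‖), and the following hold.

(a) R[P] terminates on 𝒬_R[P] **if and only if** P terminates on 𝒬.

(b) Every acceptability proof for R and 𝒬_R yields one for R[P] and 𝒬_R[P]. The new proof ignores the added arguments, treats new function symbols as a fixed constant, and shifts levels by constants.

(c) If q ∈ 𝒬 has size n and terminates in T steps, all LD-derivations of init(t̄,⌜q⌝) have length Õ(T(n+T)).

In particular, acceptability proofs with linear norms remain linear. In addition, a non-termination proof for P_G[P] disproves termination of P, whereas one for P_G does not.

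## 5 Limits of Exact Transformations

The class 𝒬_G has the same ground positions as 𝒬, while our query classes use a ground argument to carry a code. Such an argument is needed.

**Theorem 4 (Ground Arguments).** Fix m ≥ 1 and I ⊆ {1,…,m}. The following are equivalent.

(i) There is an algorithm that maps each program P with an m-ary predicate p to a definite program R with an m-ary predicate g, such that P terminates on 𝒬(p,I) iff R terminates on 𝒬(g,I).

(ii) I ≠ ∅.

We turn to the overhead. The problem ITER asks, for a Boolean circuit F: {0,1}^m → {0,1}^m, a vector x, and a number t = 4^h, whether the first bit of F^t(x) is 1.

**Hypothesis (H).** There is no δ > 0 for which ITER has a nondeterministic algorithm with running time t^{1−δ}·(|F|+h)^{O(1)}.

If (H) fails, every deterministic computation with time t and space s, counting the input, can be certified in time t^{1−δ}·(s+log t)^{O(1)}. We know of no such speed-up, but (H) is unproved. We do not use the strong exponential time hypothesis or its nondeterministic variant, which fell with the refutation of ETH (OpenAI 2026; see MIT Hardness Group et al. 2026).

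The program P_iter below performs t iterations of F in about √t steps. It first builds terms whose unification evaluates √t iterations at once. It then reuses these terms √t times, using cuts to observe the outcome and backtracking to undo the bindings. The symbol "-" is a pair constructor, and `fail` has no clauses.

```
wire(seq(F,G),L,N)      ← wire(G,L,M), wire(F,M,N).
wire(twice(F),L,N)      ← wire(F,L,M), wire(F,M,N).
wire(or(I,J),[U-V|L],N)  ← add(I,U,V,L,M), add(J,U,V,M,N).
wire(and(I,J),[U-V|L],N) ← add(I,U,Z,L,M), add(J,Z,V,M,N).
wire(del(0),L,[a-a|L]).
wire(del(s(I)),[A|L],[A|M]) ← wire(del(I),L,M).
add(0,U,V,[X-Y|L],[f(U,X)-f(V,Y)|L]).
add(s(I),U,V,[A|L],[A|M]) ← add(I,U,V,L,M).
wires(F,[],[]).
wires(F,[L|Ls],[M|Ms]) ← wire(F,L,M), wires(F,Ls,Ms).

fire([],[]).
fire([0|B],[A|L])   ← fire(B,L).
fire([1|B],[U-U|L]) ← fire(B,L).
clash(B,L) ← fire(B,L), !, fail.
clash(B,L).
bit(B,L,1) ← clash(B,L), !.
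bit(B,L,0).
bits(B,[],[]).
bits(B,[L|Ls],[C|Cs]) ← bit(B,L,C), bits(B,Ls,Cs).

iter(0,Ls,B,C)    ← bits(B,Ls,C).
iter(s(H),Ls,B,D) ← iter(H,Ls,B,C), iter(H,Ls,C,D).
hard(F,Ls,H,B)    ← wires(F,Ls,Ms), iter(H,Ms,B,C), end(C).
end([1|C])        ← end([1|C]).
```

**Theorem 5 (Quadratic Overhead).** Let 0 < ε < 1. Suppose that R is a definite program and e is a polynomial-time map from ground `hard`-queries of P_iter to queries of R such that

- e(q) terminates iff q terminates, and
- if q has size n and terminates, all LD-derivations of e(q) have length at most T(q)^{2−ε}·n^{O(1)}.

Then ITER has a nondeterministic algorithm with running time t^{1−ε/2}·(|F|+h)^{O(1)}, so (H) fails.

Thus, under (H), the exponent in Thm. 1(b) is optimal. This holds even if R branches arbitrarily and only its longest derivation is counted.

## 6 Conclusions

For programs with cut over a finite signature and without built-ins, termination reduces exactly to termination of definite programs of linear size. The same construction completes every sound abstraction by a definite program and retains its acceptability proofs.

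We have not implemented the transformations and make no claim about benchmarks. Ex. 2 and Thm. 2 show that the native instance can expose simple termination arguments that all termination graphs miss. Arguments that depend on the store or the clock are likely to be harder to find automatically. An unconditional version of Thm. 5 remains open.

## Appendix: Proofs

### Proof of Lemma 1

Let Q be cut-free, Q′ any goal, and S any state. We show by induction along the execution of first(Q) that the run from (Q,Q′) ∣ S follows this execution in the following sense.

- Each regular call corresponds to one Case step.
- If the execution aborts, the run stops.
- If the result is `no`, the run reaches S.
- If the result is η, the run reaches Q′η ∣ S′ ∣ S, where all marks in S′ are new.

This is immediate if Q is empty or starts with a variable. Otherwise Case creates the alternatives and a mark ?_m. Skipped clauses correspond to Backtrack, and selected clauses to Eval.

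For a clause without cuts, apply the induction hypothesis to its single recursive call. The result `no` exposes the next alternative, and a substitution gives the required state.

For a clause with cuts, apply the hypothesis to A₀θ, with a remaining goal that starts with !_m. Again `no` exposes the next alternative. After a substitution, Cut removes all alternatives before ?_m. Each later block is therefore started directly in front of ?_m ∣ S. Its failure leads to S by Fail. Its success leads to the next Cut step or, for the last call, to the required state. If all clauses are exhausted, Fail leads to S.

Each regular call thus accounts for one Case step and O(1) further steps. Finally, first(q,`fail`) cannot return a substitution. The runs of q and (q,`fail`) correspond step by step, except that each Suc step becomes a Case step and a Fail step. ∎

### Proof of Theorem 1

*Auxiliary functions.* The check in main is a structural recursion with O(1) equations per symbol. An equation for f passes the arguments of f as one list to a list traversal. So it has size O(1+arity(f)) and contains O(1) calls. On unexpected symbols the check aborts.

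For test and meta, first write the data in prefix form, as a list of symbol numbers and arities. This again needs O(1) such equations per symbol. Symbol numbers are supplied by equations num_f() = inc(num_{f′}()), where f′ precedes f. The fixed constructors receive fixed numbers.

From this list, a fixed random access machine can number the indexed variables by sorting and run linear-time unification (Paterson and Wegman 1978). In quasi-linear time it decides whether the store is unifiable, and whether a given term has a given root under the mgu.

A fixed set of equations simulates this machine. Words are bit lists, memory is a binary trie, and each program location is a function of the memory and registers. Each instruction takes polylogarithmically many equation applications. This implements test. The function meta applies the root test to each f ∈ Σ in turn, using O(1) equations per symbol, and aborts if all tests fail.

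Hence the auxiliary computations halt after quasi-linearly many steps in the size of their data.

*Size.* In the general instance, each clause and each body position contributes O(1) equations. These have constant size apart from the codes ⌜H⌝ and ⌜B_j⌝, each of which occurs once. So P\* has size O(‖P‖), and it is computable in polynomial time. Every equation contains O(1) calls.

*Control.* Let top denote the goal `fail`. Let fr_{c,j}(V,K) denote B_{j+1},B_{j+2},… up to the next cut of c. If there is no further cut, append the goal denoted by K. Let Run_j(K) denote the same goal. In the general instance, each atom is renamed with the index J of its frame, and the goal is instantiated by the mgu of the current store.

We claim that the evaluation of Run_j(K) follows *first* on the denoted goal, up to variable renaming. Regular calls correspond to applications of the equations for call_p and ret(top,Y). The result `no` corresponds to `no`. A result η corresponds to yes(v), where v holds the data, updated by η, of the clause instance whose cut ends the goal.

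Assume for the moment that match_c correctly performs head unification. Then the claim follows by induction along the evaluation.

- The equations for ret on frames preserve the denoted goal and remove finished clause bodies.
- Reaching a cut gives yes(V_j), which corresponds to first(□).
- The functions call_p, try_c, and sel_c select clauses in order.
- For a clause without cuts, Run₀(K) denotes its body followed by the old goal. The function alt_c passes success on and answers `no` by trying the next clause.
- For a clause with cuts, Run₀(top) denotes its first block, and again `no` leads to the next clause. The expressions After_j run the later blocks, where `no` is final. Only the last block receives K.

These are exactly the cases of Def. 2.

*Data in the general instance.* The store lists the equations "selected atom = clause head" on the current branch. An mgu of this list, followed by an mgu of the instantiated next equation, is an mgu of the extended list. The extended list is unifiable iff that next mgu exists. So match_c succeeds exactly when head unification does.

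The new index exceeds all indices on the branch, so the clause is renamed apart. After `no`, the expression Next_c uses the saved argument X and thereby restores the old store. Finally, meta aborts exactly when the selected atom is a variable. This proves the claim for the general instance.

*Data in the native instance.* By induction along the execution, every selected atom has ground inputs and distinct variables as outputs, and its outputs are ground when it succeeds. Head unification therefore succeeds iff the inputs match s₀. It binds V₀ to ground terms and the caller's output variables to t.

The equations delay the latter binding until ret(K,t) is reached. In between, only atoms descending from this clause body are selected, and they do not contain the caller's output variables. So the delay changes no selected atom. This proves the claim for the native instance.

*Conclusion.* Only finitely many equations are applied between consecutive regular calls. Indeed, the auxiliary computations halt, each pending call has finitely many clauses and blocks, and consecutive applications of ret shorten the continuation. Lemma 1 now gives (c) and the first statement of (a). Every ground u is either rejected by main or encodes a query of 𝒬, and the choice of variable names is irrelevant. This gives the second statement of (a).

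For (b), let N = Θ(T) be the number of regular calls. Each needs at least one equation application. A store has at most N triples. One contains the query, and the others have size O(log N). So the O(N) auxiliary computations take Õ(N(n+N)) steps in total. There are O(N) chains of applications of ret, each of length O(N). All other equations are applied O(N) times. ∎

### Proof of Theorem 2

We use the notation of Schneider-Kamp et al. (2010). Choose N larger than the length of every goal in G. Put u = s^N(0), and let Q_j be the goal q(s^{N−j}(0)), r,…,r, ! with j copies of r.

We construct an infinite walk in G together with ground assignments γ to the variables of its nodes. It starts at the root with T₁γ = u. The non-unifiability set 𝒰 stays empty. Apart from one exception treated below, the instantiated state has one of these forms when marks are omitted:

```
(A) p(u)               (D) Q_j | p(u)²
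(B) p(u)¹ | p(u)²      (E) Q_j³ | Q_j⁴ | p(u)²
(C) p(u)²              (F) (!,Q_{j+1}) | Q_j⁴ | p(u)²
```

In (E) and (F), the mark ?_m of the latest Case step directly follows Q_j⁴. The choice of N ensures j < N. So a leading labeled goal always unifies with its clause head under γ, and the abstract Backtrack rule cannot apply.

We continue the walk as follows.

- At Case, Cut, and Fail nodes, take the only child.
- At an Eval node with mgu σ, take the first child. Extend γ to the fresh variables so that Xσγ = Xγ for the old variables X.
- At an Instance node with S = S′μ, continue at S′ with the assignment μγ. The instantiated state is unchanged.
- Split can only apply in form (A). Take its first child, which has the same state.
- At a Parallel node, take the child containing the last goal.

The evaluation rules give the transitions A→B→D→E→F→D and C→A. Parallel preserves the form or leads to (C), unless it separates the first two goals of (E) or (F). In such a split, m is an active mark of the second part. It is also an active cut of the first part, which forbids the split, unless the leading cut in (F) has been generalized to a variable.

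In that exceptional case, always continue with the child containing the leading variable. Only Instance, Parallel, and Split can apply from then on, and the state keeps starting with a variable. In all cases the state stays nonempty. As G is proper, the walk is infinite.

The walk visits no Suc node and takes no second Split edge. Since G is finite and has no cycle consisting only of Instance edges, the walk decomposes into Instance edges and infinitely many clause paths. A clause path π from n to n′ on the walk yields the clause Ren(n)σ_{π,∞} ← Ren(n′), without intermediate atoms.

The substitution σ_{π,∞} is composed of Eval substitutions and their restrictions, all of which γ respects. So Ren(n)γ ← Ren(n′)γ is a ground instance of this clause. By the definition of Ren, crossing an Instance edge does not change the ground atom. We obtain ground clause instances A₀ ← A₁, A₁ ← A₂, … with A₀ ∈ 𝒬_G. By lifting, A₀ has an infinite LD-derivation. ∎

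### Proof of Theorem 3

Each equation of P\* contains O(1) calls, so the clock has size O(‖P‖). This gives the size bound.

The first arguments of the clock's facts are pairwise non-unifiable, and their second arguments have no additional variables. So for ground c, the query step(c,Y) has at most one answer, and this answer is ground.

Starting from ev(main(u),nil), the clock evaluates main(u) with an explicit stack. A tick from an ev-term applies an equation, and a tick from a val-term returns from a call. Hence the clock runs forever iff main(u) diverges. If main(u) halts after L equation applications, the clock makes at most 2L ticks.

Consider an LD-derivation from init(t̄,u). After its first step, and after each resolved step-atom, the goal has the form

b₁(t̄₁,c,Y₁), b₂(t̄₂,Y₁,Y₂), …, b_l(t̄_l,Y_{l−1},Y_l).

Here c is the current ground clock value, and the Y_i are distinct variables that do not occur in the t̄_j. This follows by induction from Def. 7. For a fact of R, its step-atom passes the next clock value to the following atom.

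The added arguments thus never obstruct a head unification or instantiate an original argument. So the derivations of R[P] are exactly those of R from g(t̄), with one tick required after each resolution step.

For (a), suppose that P terminates on 𝒬. By Thm. 1, main(u) halts for every ground u. So every derivation from init(t̄,u) has length at most 4L+2. Together with Thm. 1(b), this also proves (c).

Conversely, suppose that some q ∈ 𝒬 does not terminate. Then the clock for ⌜q⌝ runs forever. Since R is a sound abstraction, some g(t̄) ∈ 𝒬_R has an infinite derivation. Hence so does init(t̄,⌜q⌝).

For (b), let (|·|,M) be an acceptability proof for R. Let π replace each maximal subterm whose root is outside R's signature by a fixed constant of that signature. Define

|h(t̄,c,c′)|′ = |h(πt̄)| + 1,  |init(t̄,u)|′ = |g(πt̄)| + 2,  |step(c,c′)|′ = 0.

Let M′ contain all step-atoms and init-atoms, and let it contain h(t̄,c,c′) iff h(πt̄) ∈ M.

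Take a ground instance of an extended clause. Deleting its step-atom and its added arguments and applying π gives a ground instance of the original clause. So M′ is a model, and the required decreases to the atoms b_j are inherited. The decreases to step and from init follow from the added constants.

Finally, if init(t̄,u) ∈ 𝒬_R[P], then g(πt̄) ∈ 𝒬_R. The level bound for the latter query, increased by 2, is a bound for the former. ∎

### Proof of Theorem 4

If i ∈ I, add g(X₁,…,X_m) ← start(X_i) to P\* and apply Thm. 1.

Now let I = ∅. By lifting, a definite program terminates on 𝒬(g,∅) iff it terminates on g(X₁,…,X_m). By König's lemma, this means that one LD-tree is finite, which is semi-decidable.

Describe a deterministic two-counter machine by facts for a predicate next, with initial configuration c₀ and final configuration halt. Add the clauses

```
p(X_1,…,X_m) ← go(X_1,c_0).
go(0,C) ← !.
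go(s(X),halt) ← loop.
go(s(X),C) ← next(C,D), go(X,D).
loop ← loop.
```

If the first argument of go is a variable, the first clause for go commits. So go recurses only on proper subterms of the original argument. If the machine never halts, all queries in 𝒬(p,∅) therefore terminate. If it reaches halt after j steps, a query with first argument s^{j+1}(0) does not terminate.

An algorithm as in (i) would thus make non-halting of two-counter machines semi-decidable, which is impossible. ∎

### Proof of Theorem 5

*Codes.* Take an instance (F,x,4^h) of ITER. By carrying each bit together with its complement, we may assume that F has only and-gates and or-gates.

We describe F by a code that acts on lists of bits, with unary positions counted from 0. The codes and(i,j) and or(i,j) prepend the conjunction or disjunction of bits i and j. The code del(i) deletes bit i. The code seq(φ,ψ) executes φ and then ψ, and twice(φ) executes φ twice.

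To compute F, prepend the values of its gates and then copies of its outputs, and delete the rest. This gives a code φ_F of polynomial size. The code twice^h(φ_F) computes the 2^h-fold iterate of F, which we call F′.

*Tables.* A *table* is a list L = [u₀-v₀, u₁-v₁, …] of pairs of terms. For a bit list β of the same length, let Eq(β,L) be the conjunction of the equations u_i = v_i with β_i = 1. Equations are interpreted over finite terms.

Let φ be a code and L a table of the length of its output. We claim that wire(φ,L,M) does not instantiate L and has exactly one answer M, and that for every input β,

∃Z̄ Eq(β,M) ⇔ Eq(φ(β),L),  (∗∗)

where Z̄ are the new variables in M.

First, the answer M of add(i,u,v,L,M) satisfies

Eq(β,M) ⇔ Eq(β,L) ∧ (β_i = 1 → u = v).

This proves (∗∗) for or(i,j). For and(i,j), also use

∃Z [(β_i = 1 → u = Z) ∧ (β_j = 1 → Z = v)] ⇔ (β_i = β_j = 1 → u = v).

For del(i), the program inserts a trivial equation at position i. For seq and twice, apply the induction hypothesis twice, noting that the two calls introduce disjoint sets of variables. This proves the claim.

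*The query.* Let L_j be the table with a-b at position j and a-a elsewhere. Put

q = hard(twice^h(φ_F), [L₀,…,L_{m−1}], s^h(0), x).

The call of wires produces tables M₀,…,M_{m−1}. By (∗∗), Eq(β,M_j) is unifiable iff bit j of F′(β) is 0. This is also exactly when fire(β,M_j) succeeds.

Hence bit(β,M_j,C) has this bit as its only answer. It leaves M_j uninstantiated, since all bindings made by fire are undone by backtracking. So bits computes F′, and iter applies F′ exactly 2^h times. Therefore q fails to terminate iff the first bit of F^t(x) is 1.

The size n of q is polynomial in |F|+h. Building the tables takes 2^h·n^{O(1)} steps, and each of the 2^h evaluations of F′ takes O(m²) steps. All alternatives left over fail at head unification, and there are O(1) of them per Case step. Thus T(q) ≤ 2^h·n^{O(1)} whenever q terminates.

*The algorithm.* The assumptions on R and e give a bound ℓ = t^{1−ε/2}·n^{O(1)} on all derivations of e(q) in the terminating case. Guess a number ℓ′ with ℓ ≤ ℓ′ ≤ O(ℓ) and check that it is large enough; for rational ε it can simply be computed. (For irrational ε, read the theorem with any smaller positive rational in its place, which refutes (H) equally.) The instance of ITER is positive iff e(q) has an LD-derivation with ℓ′+1 steps.

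Guess the ℓ′+1 clauses of such a derivation. Maintain its goal as a stack of renamed but uninstantiated atoms, and collect one equation "selected atom = clause head" per step. The guess describes a derivation iff the stack does not become empty too early and the collected equations are unifiable.

As R is fixed, these equations contain O(ℓ+|e(q)|) symbols. Linear-time unification checks them within the claimed time bound. ∎

## References

Andrews, J. H. 2003. The witness properties and the semantics of the Prolog cut. *Theory and Practice of Logic Programming* 3(1). arXiv:cs/0201029.

Apt, K. R. 1997. *From Logic Programming to Prolog.* Prentice Hall.

Apt, K. R. and Etalle, S. 1993. On the unification free Prolog programs. In *Proc. MFCS.*

Apt, K. R. and Pedreschi, D. 1993. Reasoning about termination of pure Prolog programs. *Information and Computation* 106(1).

Boyer, R. S. and Moore, J S. 1972. The sharing of structure in theorem-proving programs. In *Machine Intelligence 7.*

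de Bruin, A. and de Vink, E. P. 1989. Continuation semantics for Prolog with cut. In *Proc. TAPSOFT.*

Dwork, C., Kanellakis, P. C., and Mitchell, J. C. 1984. On the sequential nature of unification. *Journal of Logic Programming* 1(1).

Giesl, J., Ströder, T., Schneider-Kamp, P., Emmes, F., and Fuhs, C. 2012. Symbolic evaluation graphs and term rewriting: A general methodology for analyzing logic programs. In *Proc. PPDP.*

Lindgren, T. 1994. A continuation-passing style for Prolog. In *Proc. ILPS.*

Mannila, H. and Ukkonen, E. 1986. On the complexity of unification sequences. In *Proc. ICLP.*

Marchiori, M. 1996. Proving existential termination of normal logic programs. In *Proc. AMAST.*

MIT Hardness Group et al. 2026. ETH is dead, long live SH. arXiv:2611.02650.

OpenAI. 2026. The exponential time hypothesis is false. Preprint, github.com/openai/math.

Paterson, M. S. and Wegman, M. N. 1978. Linear unification. *Journal of Computer and System Sciences* 16(2).

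Pedreschi, D., Ruggieri, S., and Smaus, J.-G. 2002. Classes of terminating logic programs. *Theory and Practice of Logic Programming* 2(3). arXiv:cs/0106050.

Reynolds, J. C. 1972. Definitional interpreters for higher-order programming languages. In *Proc. ACM Annual Conference.*

Schneider-Kamp, P., Giesl, J., Ströder, T., Serebrenik, A., and Thiemann, R. 2010. Automated termination analysis for logic programs with cut. *Theory and Practice of Logic Programming* 10(4–6). arXiv:1007.4908.

Ströder, T., Schneider-Kamp, P., and Giesl, J. 2010. Dependency triples for improving termination analysis of logic programs with cut. In *Proc. LOPSTR.*

Ueda, K. 1987. Making exhaustive search programs deterministic. *New Generation Computing* 5.

**Note on Theorem 5.** The proof establishes the stated exponent 1−ε/2 for rational ε. For irrational ε it establishes the slightly weaker exponent 1−ε′/2 for every rational ε′ with 0 < ε′ < ε. The conclusion that (H) fails holds in both cases.
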